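# A Short Proof of the Partial Regularization Theorem for Variational Inequalities with $P_0$ Mappings

Claude

*Autonomous unpublished manuscript*

We give a short self-contained proof of the main results of Konnov, Mazurkevich and Ali on partial Browder–Tikhonov regularization. For a continuous $P_0$-mapping whose Jacobian block in the unregularized variables is a $P$-matrix, the regularized problem on a compact box has exactly one solution. Limit points of these solutions solve the original problem if that box is the whole feasible set, or a truncation adapted to a coercivity condition. One perturbation step and the intermediate value theorem replace $M$-matrix theory, the Gale–Nikaidô theorem and fixed point theorems. The original $Z$-matrix assumption is not needed.

**Keywords:** variational inequalities, partial regularization, $P_0$-mappings, box constraints

## 1. Introduction

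Given a box $K\subseteq\mathbb R^n$ and a continuous mapping $G:K\to\mathbb R^n$, the variational inequality $\mathrm{VI}(G,K)$ asks for a point $x^*\in K$ with

$$\langle G(x^*),x-x^*\rangle\ge 0,\quad \forall x\in K. \tag{1}$$

For $P_0$-mappings, regularization in all the variables was studied by Facchinei and Kanzow (1999). Konnov, Mazurkevich and Ali (2005), cited below as KMA, showed that it can suffice to regularize only some of them. Their main result has two parts: unique solvability of the regularized problems (Propositions 6 and 7 there), and convergence on bounded or suitably truncated boxes (Theorems 1–3 there). Later work of Konnov (2006), Allevi *et al.* (2006), and Dyabilkin and Konnov (2008) treats convergence for nonmonotone mappings under coercivity conditions.

The solvability proof in KMA rests on four outside results:

- a differentiable $P_0$-mapping has $P_0$ Jacobians (Moré and Rheinboldt, 1973);
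- suitable diagonal perturbations of $M_0$-matrices are $M$-matrices (Fiedler and Pták, 1962);
- a mapping with $P$-matrix Jacobians on a box is a $P$-mapping (Gale and Nikaidô, 1965; Moré and Rheinboldt, 1973);
- the problem is solvable on a compact box (Konnov and Volotskaya, 2002), a fact usually derived from Brouwer's theorem.

We prove both parts without these results. The main observation is that, under the hypotheses of KMA, a pair of points violating the $P$-property of the regularized mapping can be moved slightly so as to violate the $P_0$-property of $G$. Existence then follows from uniqueness, one coordinate at a time. The convergence proofs in KMA are already short, and we reduce all three to one application of a sign rule.

The whole proof is in Sections 2 and 3. Sections 4 and 5 give direct proofs for the two economic models of KMA. One statement there needs an additional hypothesis, as an example shows.

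Throughout, $N=\{1,\dots,n\}$, $L\subseteq N$ and $J=N\setminus L$. The matrix $A_L$ is diagonal, with $a_{ii}>0$ for $i\in L$ and $a_{ii}=0$ for $i\in J$. We write $K^*$ for the solution set of (1) and $M_T$ for the principal submatrix of $M$ indexed by $T$. Vector inequalities and the positive part $x^+$ are taken coordinatewise.

## 2. Technical Preliminaries

A *box* is a product of nonempty closed real intervals, which may be unbounded or degenerate. The standing assumptions are as follows.

**(A1)** *$G$ is continuous on $K$.*

**(A2)** *$K$ is a box, with sides $K_i$.*

For truncations we use the coercivity condition of KMA.

**(A3)** *There are sets $\tilde D\subseteq D\subseteq\mathbb R^n$ such that every $y\in K\setminus D$ admits an $x\in\tilde D\cap K$ with $\max_i G_i(y)(y_i-x_i)>0$.*

**Definition 1.** A square matrix is a *$P$-matrix* if all its principal minors are positive. A mapping $F$ is a *$P$-mapping* (resp. *$P_0$-mapping*) on $X$ if any distinct $x,y\in X$ admit an index $i$ with $x_i\ne y_i$ such that $(x_i-y_i)(F_i(x)-F_i(y))$ is positive (resp. nonnegative).

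Let $X$ be a box whose sides have endpoints $l_i\le r_i$. Varying one coordinate at a time shows that $z\in X$ solves $\mathrm{VI}(F,X)$ if and only if

$$F_i(z)(x_i-z_i)\ge0,\quad\forall x\in X,\ \forall i\in N. \tag{2}$$

Equivalently, $z$ satisfies the *sign rule*: for every $i$,

$$F_i(z)>0\ \Rightarrow\ z_i=l_i,\qquad F_i(z)<0\ \Rightarrow\ z_i=r_i. \tag{3}$$

The first lemma is classical (Gale and Nikaidô, 1965). We include the usual least-squares argument for a theorem of the alternative.

**Lemma 1.** *If $M$ is a $P$-matrix, then $Mu>0$ for some $u\ge0$.*

*Proof.* Let $w$ minimize $\frac12\|(M^\top w)^+\|^2$ over the simplex $\{w\ge0,\ \sum_i w_i=1\}$, and put $u=(M^\top w)^+$. The gradient at $w$ is $Mu$, so optimality gives

$$(Mu)_i\ge\langle Mu,w\rangle=\|u\|^2\quad\text{for all } i.$$

It remains to exclude $u=0$. In that case $M^\top w\le0$. With $T=\{i\mid w_i>0\}$, we get $(M_T^\top+\Lambda)w_T=0$ for a nonnegative diagonal matrix $\Lambda$. But $\det(M_T^\top+\Lambda)$ is a polynomial in the diagonal entries of $\Lambda$ whose coefficients are principal minors of $M$ (or 1). Hence it is positive, a contradiction. ■

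The next fact is also known. Induction over slices is a familiar device for problems with unique solutions; see, e.g., Fearnley *et al.* (2020).

**Lemma 2.** *Let $F$ be a continuous $P$-mapping on a box $X$. Then $\mathrm{VI}(F,X)$ has at most one solution, and exactly one if $X$ is compact.*

*Proof.* For two solutions $x,y$, (2) gives $(x_i-y_i)(F_i(x)-F_i(y))\le0$ for all $i$, so $x=y$.

For existence, use induction on the number of nondegenerate sides, the case of a single point being trivial. Choose $i$ with $l_i<r_i$. For $t\in[l_i,r_i]$, the problem on the slice $\{x\in X\mid x_i=t\}$ has a unique solution $x(t)$. If $t_k\to t$, every limit point of $x(t_k)$ satisfies the sign rule on the slice at $t$, and so equals $x(t)$. By compactness, $x(t)$ is continuous, and hence so is $\varphi(t)=F_i(x(t))$.

Take $t=l_i$ if $\varphi(l_i)\ge0$. Failing that, take $t=r_i$ if $\varphi(r_i)\le0$. Otherwise take a zero $t$ of $\varphi$. Then $x(t)$ satisfies (3) in the coordinate $i$ as well. ■

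## 3. Regularization Approach

For $\varepsilon>0$ set $F^\varepsilon(x)=G(x)+\varepsilon A_Lx$. Given a nonempty compact box $\tilde K\subseteq K$, the regularized problem is to find $z^\varepsilon\in\tilde K$ such that

$$\langle F^\varepsilon(z^\varepsilon),x-z^\varepsilon\rangle\ge0,\quad\forall x\in\tilde K. \tag{4}$$

We say that $z\in\tilde K$ lies on an *artificial face* if some $z_i$ is the lower (upper) endpoint of $\tilde K_i$ but not the lower (upper) endpoint of $K_i$.

Solvability will follow from a condition imposed on a box $X\subseteq K$.

**(A4)** *$G$ is a $P_0$-mapping on $X$. At each $x\in X$ it is differentiable in the variables indexed by $J$, and $Q(x)=(\partial G_i(x)/\partial x_j)_{i,j\in J}$ is a $P$-matrix.*

The second requirement is void when $J=\emptyset$.

**Lemma 3.** *If (A1) and (A2) hold and (A4) holds on $X$, then $F^\varepsilon$ is a $P$-mapping on $X$ for every $\varepsilon>0$.*

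*Proof.* Suppose that distinct $x,y\in X$ violate the $P$-property. Put $d=y-x$, $I=\{i\mid d_i\neq0\}$ and $T=I\cap J$. Then

$$d_i\,(G_i(x)-G_i(y))\ge\varepsilon a_{ii}d_i^2\ge 0,\quad i\in I. \tag{5}$$

The left-hand side is positive for $i\in I\setminus T$. We make it positive for $i\in T$ too, by moving $x$ towards $y$.

Let $\Delta=\operatorname{diag}(d_i)_{i\in T}$. Since $M=\Delta Q(x)_T\Delta$ is a $P$-matrix, Lemma 1 gives $u\ge0$ with $Mu>0$. Define $x^t_i=x_i+tu_id_i$ for $i\in T$, and $x_i^t=x_i$ otherwise. (If $T=\emptyset$, just put $x^t=x$.) For small $t>0$, each $y_i-x_i^t$ is a multiple of $d_i$ by a factor in $(0,1]$. In particular, $x^t\in X$, and $x^t$ differs from $y$ exactly in the coordinates in $I$.

For $i\in T$, the derivative of $d_iG_i(x^t)$ at $t=0$ is $(Mu)_i>0$. For $i\in I\setminus T$, positivity in (5) persists by continuity. Thus, for small $t>0$,

$$(y_i-x_i^t)\,(G_i(x^t)-G_i(y))>0\quad\text{for all } i\in I.$$

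This contradicts the $P_0$-property of $G$. ■

Moving along a direction supplied by Lemma 1 is an idea from Gale and Nikaidô (1965). Here the $P_0$ hypothesis makes one such move sufficient, and their induction and minimal-element argument are not needed.

We can now prove the main theorem.

**Theorem 1.** *Let (A1) and (A2) hold, and let $\tilde K\subseteq K$ be a nonempty compact box.*

*(i) If (A4) holds on $\tilde K$, then (4) has exactly one solution for every $\varepsilon>0$.*

*(ii) Assume one of the following:*

- *(a) $\tilde K=K$;*
- *(b) (A3) holds, $\tilde D\cap K\subseteq\tilde K$, and $D\cap\tilde K\subseteq K^*$;*
- *(c) (A3) holds, $\tilde D\cap K\subseteq\tilde K$, and no point of $D$ lies on an artificial face of $\tilde K$.*

*If $\varepsilon_k\searrow0$ and $z^{\varepsilon_k}$ is any solution of (4) with $\varepsilon=\varepsilon_k$, then $\{z^{\varepsilon_k}\}$ has limit points, and all of them belong to $K^*$.*

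*Proof.* Part (i) follows from Lemmas 3 and 2.

In (ii), limit points exist by compactness. Passing to the limit in (4) shows that each limit point $z$ solves $\mathrm{VI}(G,\tilde K)$, which settles (a). In the other cases, (2) gives $G_i(z)(z_i-x_i)\le0$ for all $i$ and all $x\in\tilde D\cap K$. So (A3) forces $z\in D$, which settles (b). In case (c), $z$ lies on no artificial face, so its sign rule on $\tilde K$ implies the sign rule on $K$. ■

Cases (a), (b) and (c) contain Theorems 1, 2 and 3 of KMA, respectively. Their Theorem 2 has $D=K^*$ and $\tilde D\subseteq K^*\cap\tilde K$. Their Theorem 3 has $\tilde D=D$ and $D\cap K\subseteq\tilde K$, with $D$ avoiding the artificial faces. Part (i) is their Proposition 7 without the assumption that $\nabla G(x)$ has nonpositive off-diagonal entries.

Proposition 6 of KMA concerns $L=N$ and permits unbounded boxes. It is not needed above, but it follows as the case $J=\emptyset$ of the next statement. The comparison points in the proof are a standard device (Facchinei and Kanzow, 1999).

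**Proposition 1.** *Let (A1) and (A2) hold, let (A4) hold on $K$, and let $K_i$ be bounded for $i\in J$. Then $\mathrm{VI}(F^\varepsilon,K)$ has exactly one solution for every $\varepsilon>0$.*

*Proof.* Lemmas 3 and 2 give uniqueness. Fix $c\in K$, and let $z^k$ solve the problem on the compact box $\{x\in K\mid\|x-c\|_\infty\le k\}$. If $\|z^k-c\|_\infty<k$ for some $k$, the sign rule shows that $z^k$ is a solution on $K$.

Otherwise, pass to a subsequence on which $|z_i^k|\to\infty$ for $i$ in a nonempty set $U\subseteq L$, while the other coordinates stay bounded. Obtain $y^k\in K$ from $z^k$ by replacing $z_i^k$ with $c_i$ for $i\in U$. Then $y^k$ and $G(y^k)$ are bounded. For each large $k$, the $P_0$-property and (2) give an $i\in U$ with

$$(z_i^k-c_i)\,(G_i(y^k)+\varepsilon a_{ii}z_i^k)\le(z_i^k-c_i)F_i^\varepsilon(z^k)\le0.$$

But the left-hand side tends to $+\infty$ for every $i\in U$, a contradiction. ■

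## 4. Application to the Walrasian Equilibrium Model

Let $K$ be a box of positive prices with lower corner $\tau>0$, and let $G_i(p)=S_i(p_i)-B_i(p)$. We assume the following.

**(B)** *For $p>0$, the demand $B$ is continuously differentiable and positively homogeneous of degree 0, with $\partial B_i/\partial p_j\ge0$ for $j\ne i$. Each supply $S_i$ is continuously differentiable and nondecreasing.*

Taking $S=0$ covers the model given by an excess demand mapping alone. The proof below uses the classical largest price ratio (Arrow *et al.*, 1959) and coordinatewise minima of prices (cf. Polterovich and Spivak, 1983).

**Theorem 2.** *Let (B) hold, let $\tilde K\subseteq K$ be a nonempty compact box, and let $J=J'\cup J''$, where for all $p\in\tilde K$*

$$\sum_{j\notin J'}\frac{\partial B_i(p)}{\partial p_j}>0\quad(i\in J'),\qquad S_i'(p_i)>0\quad(i\in J''). \tag{6}$$

*Then (4) has exactly one solution for every $\varepsilon>0$. These solutions have limit points as $\varepsilon\searrow0$, and all of them belong to $K^*$ in each of the following cases:*

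- *(a) $\tilde K=K$;*
- *(b) $S=0$, $\langle p,B(p)\rangle=0$ for all $p>0$, and $\tilde K$ contains a zero $p^*$ of $B$;*
- *(c) $\tau\in\tilde K$, and there is a set $W\subseteq K$ avoiding the artificial faces such that $\max_iG_i(p)(p_i-\tau_i)>0$ on $K\setminus W$.*

*Proof.* Take distinct $p,q\in\tilde K$, labelled so that $\lambda=\max_ip_i/q_i>1$, and put $I=\{i\mid p_i=\lambda q_i\}$. For $i\in I$ we have $p_i>q_i$. Also, $B_i$ is nondecreasing along the segment from $p$ to $\lambda q$, so

$$B_i(p)\le B_i(\lambda q)=B_i(q).$$

If $I\subseteq J'$, then $p_j<\lambda q_j$ for all $j\notin J'$. By (6), the derivative of $B_i$ along the segment is then positive at $p$, and the inequality is strict. Otherwise some $i\in I$ lies in $J''\cup L$, and $S_i(t)+\varepsilon a_{ii}t$ is strictly increasing on $\tilde K_i$. Either way, $F_i^\varepsilon(p)>F_i^\varepsilon(q)$ for some $i\in I$. So $F^\varepsilon$ is a $P$-mapping, and Lemma 2 applies.

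Cases (a) and (c) follow from Theorem 1(ii). In (c) we take $D=W$ and $\tilde D=\{\tau\}$, noting that necessarily $\tau\in W$.

In case (b), a limit point $z$ solves $\mathrm{VI}(-B,\tilde K)$, so $B_i(z)(z_i-p_i^*)\ge0$ for all $i$. Put $w=\min(z,p^*)$. If $z_i\ge p_i^*$, then $B_i(w)\le B_i(p^*)=0$. If $z_i<p_i^*$, then $B_i(w)\le B_i(z)\le0$. Since $\langle w,B(w)\rangle=0$, we get $B(w)=0$. Now $B_i(z)\ge B_i(w)=0$ when $z_i\le p_i^*$, and $B_i(z)\ge0$ when $z_i>p_i^*$. Since $\langle z,B(z)\rangle=0$, we conclude that $B(z)=0$ and $z\in K^*$. ■

Cases (a) and (c) contain Theorems 4, 6 and 7 and Corollary 1 of KMA. Case (b) corresponds to their Theorem 5, but with a restriction: we *assume* that $\tilde K$ contains a zero of $B$, whereas their proof asserts it. This assumption cannot be omitted.

**Example 1.** Take $S=0$, $J=J'=\{1\}$, and

$$B(p)=\Big(\frac{p_2}{p_1}-1,\ \frac{p_1}{p_2}-1\Big),\quad K=[1,\infty)\times[3,\infty),\quad \tilde K=[1,2]\times[3,4].$$

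The hypotheses of Theorem 5 of KMA hold, with its boundary condition read at nonzero boundary prices. (At the origin that condition is incompatible with homogeneity.) On $\tilde K$ we have $F_1^\varepsilon<0<F_2^\varepsilon$, so $z^\varepsilon=(2,3)$ for all $\varepsilon$. This point violates the sign rule for $G$ on $K$.

## 5. Application to the Oligopolistic Equilibrium Model

Now let $K$ be a box of outputs with lower corner $0$, and write $\sigma_q=\sum_iq_i$. The Nash–Cournot problem is (1) with

$$G_i(q)=H_i(q)+f_i'(q_i),\qquad H_i(q)=-p(\sigma_q)-q_ip'(\sigma_q).$$

We assume the following.

**(C)** *The inverse demand $p$ and the costs $f_i$ are continuously differentiable on $[0,\infty)$. The function $p$ is nonincreasing, $\mu(\sigma)=\sigma p(\sigma)$ is concave, and each $f_i$ is convex.*

We avoid determinants by comparing market shares, a customary variable in aggregative games (Cornes and Hartley, 2005).

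**Theorem 3.** *Let (C) hold, let $\tilde K\subseteq K$ be a compact box containing $0$, and let $f_i'$ be strictly increasing on $\tilde K_i$ for $i\in J$. Then (4) has exactly one solution for every $\varepsilon>0$. These solutions have limit points as $\varepsilon\searrow0$. All of them belong to $K^*$ if $\tilde K=K$, or if $G>0$ on $K\setminus W$ for some set $W\ni0$ avoiding the artificial faces.*

*Proof.* Take distinct $x,y\in\tilde K$ with $\sigma_x\ge\sigma_y$. We first find $i$ and $s\in[0,1]$ with

$$x_i>y_i,\qquad x_i\ge s\sigma_x,\qquad y_i=s\sigma_y.$$

If $y=0$, take $s=0$ and any $i$ with $x_i>0$. Otherwise put $\lambda=\sigma_x/\sigma_y\ge1$, so that $x$ and $\lambda y$ have equal sums. If they differ, choose $i$ with $x_i>\lambda y_i$. If they coincide, then $\lambda>1$, and we choose $i$ with $y_i>0$. In both cases set $s=y_i/\sigma_y$.

Since $p'\le0$ and both $p$ and $\mu'$ are nonincreasing,

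$$H_i(x)\ge-(1-s)p(\sigma_x)-s\mu'(\sigma_x)\ge-(1-s)p(\sigma_y)-s\mu'(\sigma_y)=H_i(y).$$

Also, $f_i'(t)+\varepsilon a_{ii}t$ is strictly increasing on $\tilde K_i$, so $F_i^\varepsilon(x)>F_i^\varepsilon(y)$. Thus $F^\varepsilon$ is a $P$-mapping. Apply Lemma 2 and Theorem 1(ii), with $D=W$ and $\tilde D=\{0\}$ in the truncated case. ■

This contains Theorems 8 and 9 of KMA.

## 6. Concluding Remarks

Theorem 1 and Proposition 1 recover the general solvability and convergence results of KMA at full strength and remove the $Z$-matrix assumption. The principal simplification is Lemma 3, which passes from the $P_0$-property of $G$ directly to the $P$-property of the regularized mapping, without examining the full Jacobian. In the two economic models, the $P$-property follows from comparing price ratios or market shares, with no matrix theory.
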